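\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\slack}{\mathrm{slack}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Def}{\mathrm{Def}}

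\title{The Cost of Sharp Identification from LLM Prompts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A panel of large language models (LLMs) with calibrated accuracy partially identifies the prevalence of a latent binary label, however dependent the models' errors are. The identified set shrinks as each model is asked more randomized prompts, and its limit is the most that the calibration can deliver. We determine how many LLM calls are needed to learn this limit. With $J$ models and accuracy $\varepsilon$, the answer up to logarithmic factors is $J/\varepsilon^4$ for a rectangular response matrix, $J^2/\varepsilon^2$ for the best allocation fixed in advance (when $\varepsilon$ is below about $1/J$), and $J/\varepsilon^2$ for the best sequential allocation. Each rate has a matching lower bound. The last is also the cost of the crude bounds that use only the $J$ positive rates, so the sharp set of an infinite panel costs only logarithmic factors more than those bounds. The sequential result rests on a new query bound for nonsmooth stochastic convex programs observed one noisy coordinate at a time. It extends to calibrated agreement events and to regressions on the latent label.
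\end{abstract}
\newpage

\section{Introduction}

Researchers often measure a binary attribute of text, such as toxicity, by asking LLMs about it. The true label $X^*$ is not observed, and the target is
\[
\theta=\Prob(X^*=1).
\]
\citet{CRT2026} show what such measurements identify when errors may be arbitrarily dependent. Without outside information they identify nothing. With accuracy bounds calibrated on validation data they identify an interval, which a linear program computes from the law of the response matrix of $J$ models by $M$ prompts. That analysis takes the size and shape of the matrix as given.

The choice matters. Suppose one model says yes to $70\%$ of prompts on half of the items and to $30\%$ on the other half. Let its sensitivity and specificity be calibrated at $0.68$. With one prompt per item the sharp set is $[0.265,0.735]$. As $M$ grows it shrinks to $[0.474,0.526]$, with no further validation data. We call this limit the \emph{complete-panel set}. It is the set the analyst would like to report, but its definition involves infinitely many calls per item. This paper asks how many calls suffice and how they should be spent. Table~\ref{tab:designs} gives the answer.

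\begin{table}[ht]
\centering\small
\caption{Calls needed to learn the complete-panel set to accuracy $\varepsilon$}
\label{tab:designs}
\begin{tabular}{p{2.9cm}p{5.3cm}p{1.5cm}p{4.2cm}}
\toprule
Design & Allocation of calls & Cost & Source of the cost \\
\midrule
A: rectangular & Every item gets every model and $M$ prompts & $J/\varepsilon^4$ & Both the items and the prompts must number $1/\varepsilon^2$. \\
\addlinespace
B: preassigned & Any number of prompts for each item and model, fixed in advance & $J^2/\varepsilon^2$ & Any model may be the one that needs $J/\varepsilon^2$ calls. \\
\addlinespace
C: sequential & Each call may depend on earlier answers & $J/\varepsilon^2$ & Each model's positive rate must be learned. \\
\bottomrule
\end{tabular}

\smallskip
\footnotesize Costs are minimax and tight up to logarithmic factors. The lower bound for Design B is for $\varepsilon\le c/(J\log 2J)$.
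\end{table}

\paragraph{Paper Contributions}
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt]
\item The main result is that a sequential design learns the complete-panel set from $\Ot(J/\varepsilon^2)$ calls (Theorems~\ref{thm:main} and~\ref{thm:core}). It needs no independence given the truth, and no smoothness or margin condition on the distribution of item difficulty. No design can learn even the mean-only bounds at a lower order of cost.
\item A rectangular matrix needs more calls by a factor of about $1/\varepsilon^2$, whatever estimator is applied to it (Section~\ref{sec:A}).
\item Unbalanced designs recover this factor, but every allocation fixed in advance loses a factor of about $J$ (Section~\ref{sec:B}). The optimal rate therefore requires adaptation.
\item The sequential bound holds for any finite list of calibrated scores or events, and for moments involving a latent regressor (Section~\ref{sec:regression}).
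\end{enumerate}
Our results count calls. Designs A and B are explicit. Design C is explicit for each prior and is made prior-free by the minimax theorem; we do not give an efficient implementation of it.

\section{Relation to the literature}

\emph{Partial identification with misclassification.} The restrictions and the linear program are those of \citet{CRT2026}, in the tradition of \citet{HorowitzManski1995}. The dual that we use is standard, and a close relative appears in the classifier-aggregation game of \citet{BalsubramaniFreund2015}. Recent work on LLM budgets allocates calls to classify an item \citep{Dean2026} or to estimate scores from unbiased judges \citep{LeeKim2026}. Neither concerns an identified set.

\emph{Nested simulation and conditional stochastic optimization.} Our dual objective is a nonsmooth function of a conditional mean \citep{GordyJuneja2010}. At one fixed argument, multilevel Monte Carlo estimates it at cost $\Ot(\varepsilon^{-2})$ \citep{Giles2008,Bujok2015}. For adaptive estimation of scalar functionals of this kind, see \citet{LeeValiant2021} and the recent preprint \citet{Curvature2027}. We must also optimize over a weight vector of dimension about $J$. The stochastic gradient method of \citet{Hu2020} uses $O(\varepsilon^{-4})$ samples in the nonsmooth convex case, and adapting it to single calls gives $\Ot(J\varepsilon^{-2}+\varepsilon^{-4})$. A multilevel estimator combined with a covering argument, a route also taken by \citet{Sen2026}, gives $\Ot(J^2\varepsilon^{-2})$; this is our upper bound for Design B. To our knowledge, no earlier method is both linear in $J$ and quadratic in $1/\varepsilon$.

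\emph{Learning from few attributes.} \citet{HazanKoren2012} and \citet{Bullins2016} study linear prediction when few coordinates of each example are seen. \citet{Clarkson2012} solve games on a given finite matrix by sampling its entries. Here entries are noisy, rows come from a population, and any entry may be measured repeatedly.

\emph{Borrowed techniques.} Charging progress to posterior entropy is due to \citet{RussoVanRoy2016}. Passing from a Bayesian procedure to a prior-free one by minimax follows \citet{Bubeck2015}. Our lower bounds use the moment-matching priors of \citet{Lepski1999} and \citet{CaiLow2011}. The new ingredients are the control of overfitting in Section~\ref{sec:accuracy} and the construction that separates preassigned from sequential designs.

\section{Framework and main result}

\subsection{Items, calls, and calibration}

Items are drawn independently from a population. Each has a label $X^*\in\{0,1\}$ and a \emph{propensity vector} $\pi\in[0,1]^J$, whose law is $G$. A \emph{call} $(i,j)$ shows item $i$ to model $j$ under a freshly randomized prompt and returns a $\mathrm{Bernoulli}(\pi_{ij})$ answer. Calls are independent given the items, because the analyst does the randomizing. The joint law of $(X^*,\pi)$ is unrestricted, so errors may be arbitrarily dependent across models and prompts given $X^*$.

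The maintained restrictions are model-specific calibrations with known constants:
\[
\E[\pi_j\mid X^*=1]\ge a_j,\qquad \E[1-\pi_j\mid X^*=0]\ge b_j,\qquad j=1,\dots,J.
\]
Write $\eta(\pi)=\Prob(X^*=1\mid\pi)\in[0,1]$. After multiplying through, the restrictions say that
\[
\slack(\eta):=\min_j\min\bigl\{\E[\eta\,(\pi_j-a_j)],\ \E[(1-\eta)(1-b_j-\pi_j)]\bigr\}\ \ge\ 0 .
\]
Letting $\eta$ depend on further attributes of the item changes nothing, since we may condition on $\pi$.

\subsection{The complete-panel set}

Unlimited calls reveal $G$ and nothing more. The sharp set is therefore
\[
\Theta(G)=\{\E\eta:\ \slack(\eta)\ge0\}.
\]
When nonempty, it is a closed interval $[\theta_L,\theta_U]$. For $s\in(0,1]$, let $\calG_s$ be the class of $G$ for which some $\eta$ has $\slack(\eta)\ge s$. This excludes only populations that nearly refute the calibration.

\begin{lemma}[Stability]\label{lem:stable}
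If $G\in\calG_s$ and $\slack(\eta)\ge-\rho$, then $\E\eta$ is within $\rho/s$ of $\Theta(G)$.
\end{lemma}
\begin{proof}
Mix $\eta$ with a function of slack at least $s$, giving the latter weight $\rho/(\rho+s)$.
\end{proof}

Let $\Theta_M$ be the sharp set of \citet{CRT2026} for the $J\times M$ matrix $R$, with the same calibration imposed on its row means $\widehat\pi_j$. It lets $\eta$ be any function of $R$.

\begin{proposition}[Limit of the finite panels]
$\Theta(G)\subseteq\Theta_M$. If $G\in\calG_s$, every point of $\Theta_M$ is within $1/(2s\sqrt M)$ of $\Theta(G)$.
\end{proposition}
\begin{proof}
If $\eta(\pi)$ is feasible, then $\E[\eta\mid R]$ is feasible for $\Theta_M$ and has the same mean. If $\eta_M(R)$ is feasible for $\Theta_M$, then $\E[\eta_M\mid\pi]$ has slack at least $-\max_j\E|\widehat\pi_j-\pi_j|\ge-1/(2\sqrt M)$. Apply Lemma~\ref{lem:stable}.
\end{proof}

\subsection{Three designs and their costs}

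A \emph{rectangular} design makes $M$ calls to each model on each of $N$ items. A \emph{preassigned} design makes $M_{ij}$ calls to the pair $(i,j)$, where the array is chosen, possibly at random, before any answer is seen. A \emph{sequential} design may choose each call from the earlier answers, and may return to old items.

Let $B^{\rm rect}(\varepsilon)$, $B^{\rm pre}(\varepsilon)$ and $B^{\rm seq}(\varepsilon)$ be the least budgets of calls with which a design of each kind estimates both $\theta_L$ and $\theta_U$ to within $\varepsilon$, with probability at least $0.9$, for every $G\in\calG_s$. The notation $\Ot$ hides a constant depending on $s$ and an absolute power of $\log(2J/\varepsilon)$.

\begin{theorem}[The cost of the complete-panel set]\label{thm:main}
\textup{(i)} For all calibration constants, all $J\ge1$ and all $\varepsilon\in(0,1/2)$,
\[
B^{\rm rect}=\Ot(J/\varepsilon^4),\qquad B^{\rm pre}=\Ot(J^2/\varepsilon^2),\qquad B^{\rm seq}=\Ot(J/\varepsilon^2).
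\]
These budgets are attained by intervals that contain $\Theta(G)$ with probability at least $0.9$ for every $G$, whether or not $G\in\calG_s$.

\textup{(ii)} Let $a_j=a$ and $b_j=b$ for all $j$, with $a,b<1<a+b$. There are $c,s_0>0$, depending only on $(a,b)$, such that for $s\le s_0$ and $\varepsilon\le c$,
\[
B^{\rm rect}\ge\frac{cJ}{\varepsilon^4\log^2(1/\varepsilon)},\qquad B^{\rm seq}\ge\frac{cJ}{\varepsilon^2}.
\]
If also $\varepsilon\le c/(J\log2J)$, then $B^{\rm pre}\ge cJ^2/(\varepsilon^2\log^2 2J)$.
\end{theorem}

Section~\ref{sec:tools} collects common tools, and Sections~\ref{sec:A}--\ref{sec:C} prove the theorem one design at a time. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute in upper bounds and may depend on $(a,b)$ in lower bounds.

\section{Duality and hard populations}\label{sec:tools}

\subsection{Reduction to a convex program}

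For $v\in[0,2]$ define $V(v)=\max_\eta\min\{\E\eta-v,\ \slack(\eta)\}$. Put $d=2J+1$, let $\Delta$ be the probability simplex in $\mathbb R^d$, and set
\[
g^1=\bigl(1-v,\ (\pi_j-a_j)_j,\ 0\bigr),\qquad g^0=\bigl(-v,\ 0,\ (1-b_j-\pi_j)_j\bigr),
\]
\[
\xi=\tfrac12(g^1-g^0)\in[-1,1]^d,\qquad \bar g=\tfrac12\E(g^1+g^0).
\]

\begin{proposition}[Dual form]\label{prop:dual}
$V(v)=\min_{\lambda\in\Delta}F(\lambda)$, where
\begin{equation}\label{eq:F}
F(\lambda)=\bar g\cdot\lambda+\E|\lambda\cdot\xi| .
\end{equation}
Suppose each of $O(\log(1/\rho))$ adaptively chosen values $V(v)$ is estimated to within $\rho<1/2$. Then we obtain an upper bound on $\Theta(G)$ that is valid for every $G$, and is at most $\theta_U+5\rho/s$ for $G\in\calG_s$.
\end{proposition}
\begin{proof}
We have $V(v)=\max_\eta\min_\lambda\E[\eta\,\lambda\cdot g^1+(1-\eta)\lambda\cdot g^0]$. The set of functions $\eta$ is convex and weak-$*$ compact, so the order can be exchanged. Maximizing pointwise and using $\max\{p,q\}=(p+q)/2+|p-q|/2$ gives \eqref{eq:F}.

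Reject $v$ if its estimate is below $-\rho$. The value $v=2$ is rejected. If $v=0$ is rejected, then $\Theta(G)$ is empty and we report this. Otherwise bisection finds an unrejected $v_-$ and a rejected $v_+\le v_-+\rho$. Since $V(v_+)<0$, the set $\Theta(G)$ lies below $v_+$. Since $V(v_-)\ge-2\rho$, some $\eta$ has slack at least $-2\rho$ and $\E\eta\ge v_+-3\rho$. Apply Lemma~\ref{lem:stable}.
\end{proof}

The lower endpoint is treated in the same way, with $\E(1-\eta)$ in place of $\E\eta$. So for Theorem~\ref{thm:main}(i) it suffices to estimate $\min F$ to within $\rho=s\varepsilon/5$.

One call gives an unbiased measurement in $[-1,1]$ of any chosen coordinate of $\xi_i$. A \emph{sweep} of an item measures every coordinate once, and costs at most $d$ calls. One sweep each of $C\rho^{-2}\log d$ items determines $\bar g$, for all $v$, to within a small multiple of $\rho$ in every coordinate with probability $0.99$. This fits within each of our designs, so we treat $\bar g$ as known. Write $\widehat\xi_M$ for the average of $M$ sweeps of one item. For $\lambda\in\Delta$,
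\begin{equation}\label{eq:bias}
\bigl|\E|\lambda\cdot\widehat\xi_M|-\E|\lambda\cdot\xi|\bigr|\le M^{-1/2}.
\end{equation}

\subsection{A family of hard populations}

Take $(a,b)$ as in Theorem~\ref{thm:main}(ii), and put
\[
\pi_0=(1-b)/2,\qquad \gamma=a-\pi_0>0,\qquad p=\min\{\gamma,1-a\}/40 .
\]
The population has three groups.
\begin{itemize}[leftmargin=1.6em,itemsep=1pt]
\item The \emph{top} has mass $1/2$. There $\pi_j\ge a$, and $A_j:=\E[(\pi_j-a)\1_{\rm top}]\in[p,10p]$. Unless stated otherwise, $\pi_j$ equals the constant $a+2A_j\le(1+a)/2$.
\item The \emph{middle} has mass $p$. There $\pi_j=\pi_0+w_j$, with $|w_j|\le\pi_0$.
\item The \emph{rest} has mass $1/2-p$. There $\pi_j=\pi_0$.
\end{itemize}
In every lower bound we reveal each item's group to the analyst.

\begin{lemma}\label{lem:family}
Each such population belongs to $\calG_{s_0}$, where $s_0=\min\{p,\pi_0/4\}$, and
\[
\theta_U=\frac12+\frac1\gamma\max_\eta\min_j\bigl\{A_j+\E[\eta w_j\1_{\rm middle}]\bigr\}.
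\]
\end{lemma}
\begin{proof}
The function $\eta=\1_{\rm top}$ has slack at least $s_0$. The $j$th sensitivity restriction implies that $\gamma\,\E[\eta(1-\1_{\rm top})]\le A_j+\E[\eta w_j\1_{\rm middle}]$. This proves ``$\le$''.

Conversely, let $\theta'$ be the second term in the formula. Then $p\le p(1-\pi_0)/\gamma\le\theta'\le11p/\gamma\le1/2-p$. Take $\eta=1$ on the top and the maximizer on the middle. On the rest, take the constant that makes $\E[\eta(1-\1_{\rm top})]=\theta'$. The sensitivity restrictions hold by construction. The specificity restrictions hold because $\pi_j\le1-b$ off the top.
\end{proof}

We use the following fact \citep[Lemma 1, with Bernstein's estimate for the best polynomial approximation of $|u|$]{CaiLow2011}. For each even $k\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same moments up to order $k$ and
\begin{equation}\label{eq:priors}
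\int|u|\,d\nu_1-\int|u|\,d\nu_0\ge c/k .
\end{equation}

\begin{lemma}\label{lem:tv}
Under a law $Q$, let $g_1,\dots,g_n\in[-1,1]$ be independent with mean zero and variances $\omega_i$. For $\iota=0,1$, let $P_\iota$ have density $\int\prod_i(1+ug_i)\,d\nu_\iota(u)$ with respect to $Q$. Then
\[
\TV(P_0,P_1)^2\le\sum_{|S|>k}\ \prod_{i\in S}\omega_i .
\]
The right side is at most $2^{1-k}$ if $\sum_i\omega_i\le1$.
\end{lemma}
\begin{proof}
Expand the difference of the densities in the orthogonal functions $\prod_{i\in S}g_i$. The coefficients vanish for $|S|\le k$ and are at most $2$ in absolute value otherwise. Apply Cauchy--Schwarz. The terms with $|S|=r$ sum to at most $(\sum_i\omega_i)^r/r!$, and $\sum_{r>k}1/r!\le2^{1-k}$.
\end{proof}

\section{Design A: rectangular panels}\label{sec:A}

\begin{proof}[Proof of the bounds on $B^{\rm rect}$]
\emph{Upper bound.} Estimate $\E|\lambda\cdot\xi|$ by the average of $|\lambda\cdot\widehat\xi_M|$ over $N$ items. By symmetrization and contraction, its expected deviation from its mean is at most $C\sqrt{(\log d)/N}$, uniformly over $\Delta$. By \eqref{eq:bias}, it suffices to take $N=C\rho^{-2}\log d$ and $M=C\rho^{-2}$.

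\emph{Lower bound.} Let $A_j=10p$ and $w_j=0$ for $j\ge2$.

First take $w_1=0$, and let $\pi_1$ equal $a+2p$ or $a+6p$ on the top. Changing the probability of the larger value from $1/2$ to $1/2+C\varepsilon$ moves $\theta_U$ by $3\varepsilon$. Detecting this change requires $N\ge c/\varepsilon^2$, even if $\pi$ is observed exactly.

Next take $A_1=2p$ and $w_1=\delta U$, where $\delta=\pi_0/\sqrt M$ and $U$ has law $\nu_0$ or $\nu_1$. By Lemma~\ref{lem:family},
\[
\theta_U=\tfrac12+(2p+p\delta\,\E U_+)/\gamma .
\]
By \eqref{eq:priors}, the two values differ by at least $c/(k\sqrt M)$. Relative to $\mathrm{Bernoulli}(\pi_0)$ answers, the $M$ answers $R_m$ of model 1 on a middle item have the density in Lemma~\ref{lem:tv}, with
\[
g_m=\frac{\delta(R_m-\pi_0)}{\pi_0(1-\pi_0)},\qquad \omega_m\le\frac1M .
\]
The two laws of the whole sample are therefore within $N2^{(1-k)/2}\le0.1$ in total variation, for a suitable even $k\le C\log2N$. A successful estimator would distinguish them if the two values of $\theta_U$ were more than $2\varepsilon$ apart. Hence $\sqrt M\log2N\ge c/\varepsilon$. With $N\ge c/\varepsilon^2$, this gives $NJM\ge cJ/(\varepsilon^4\log^2(1/\varepsilon))$.
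\end{proof}

\paragraph{Implication.} Solving the sample linear program is essentially the best use of a rectangular matrix. The slow rate comes from the design, and no bias correction can repair it.

\section{Design B: unbalanced panels fixed in advance}\label{sec:B}

The following multilevel estimator asks a few prompts about many items and many prompts about a few.

\begin{lemma}[Multilevel estimator]\label{lem:mlmc}
Let $\calN\subset\Delta$ be finite. A preassigned design with $C\rho^{-2}\log^2(2/\rho)\log(2|\calN|/\alpha)$ sweeps estimates $\E|\lambda\cdot\xi|$ to within $\rho$ for all $\lambda\in\calN$, with probability at least $1-\alpha$.
\end{lemma}
\begin{proof}
Let $L=\lceil\log_2(2/\rho)\rceil$. For $\ell=0,\dots,L$, take $\lceil K4^{-\ell}\rceil$ new items and sweep each $4^\ell$ times. Average $|\lambda\cdot\widehat\xi_{4^\ell}|-|\lambda\cdot\widehat\xi_{4^{\ell-1}}|$ over these items, omitting the second term when $\ell=0$, and sum over $\ell$. The means telescope, so the bias is at most $\rho/2$ by \eqref{eq:bias}. By Hoeffding's inequality, each level-$\ell$ difference has sub-Gaussian norm at most $C2^{-\ell}$. The centered estimator is thus sub-Gaussian with variance proxy $C(L+1)/K$. Take $K=C(L+1)\rho^{-2}\log(2|\calN|/\alpha)$ and use a union bound. The number of sweeps is at most $(L+1)(K+4^L)$.
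\end{proof}

\begin{proof}[Proof of the bounds on $B^{\rm pre}$]
\emph{Upper bound.} Apply Lemma~\ref{lem:mlmc} to a $c\rho$-net of $\Delta$ in $\ell_1$, which has at most $(C/\rho)^d$ points. This takes $\Ot(d/\rho^2)$ sweeps, or $\Ot(d^2/\rho^2)$ calls.

\emph{Lower bound.} For $J$ below any fixed constant, the claim follows from the bound on $B^{\rm seq}$ in Section~\ref{sec:seqlower}. So let $n=\lfloor J/2\rfloor$ be large, and fix a design with budget $B$. Some model $j^*\in\{n+1,\dots,2n\}$ receives at most $B/n$ calls in expectation, and hence at most $10B/n$ calls with probability $0.9$.

Split the middle into $n$ cells of equal mass, and reveal each item's cell. Draw $u_1,\dots,u_n$ independently, all from $\nu_0$ or all from $\nu_1$. Choose an even $k\le C\log n$ with $n2^{(1-k)/2}\le0.1$. The models are as follows, with $A$ and $\delta\le\pi_0/n$ fixed below.
\begin{itemize}[leftmargin=1.6em,itemsep=1pt]
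\item Model $j\le n$ has $A_j=A$. It has $w_j=-\pi_0$ on cell $j$ and $w_j=0$ on the other cells.
\item Model $j^*$ has $A_{j^*}=2p$. On cell $j$, it has $w_{j^*}=\pm\delta$ with probabilities $(1\pm u_j)/2$.
\item Every other model has $A_j=10p$ and $w_j=0$.
\end{itemize}
Suppose $\eta$ labels at most a fraction $q$ of each cell positive. The best choice for model $j^*$ is to fill this quota with items having $w_{j^*}=\delta$. Put $f(q)=n^{-1}\sum_j\min\{(1+u_j)/2,\,q\}$. Lemma~\ref{lem:family} gives
\[
\gamma(\theta_U-\tfrac12)=\max_{q\in[0,1]}\min\bigl\{2p+p\delta f(q),\ A-p\pi_0q/n\bigr\}.
\]
By \eqref{eq:priors}, the means of $f(1/2)$ under the two priors differ by some $\zeta\ge c/k$. Let $\bar f$ be their midpoint, and set $A=2p+p\delta\bar f+p\pi_0/(2n)\in[2p,4p]$. The right side of the display becomes
\[
2p+p\delta\bar f+p\max_q\min\bigl\{\delta(f(q)-\bar f),\ (\pi_0/n)(\tfrac12-q)\bigr\}.
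\]
For large $n$, Hoeffding's inequality shows that $f(1/2)\le\bar f$ with probability $0.95$ under one prior, and $f(1/2)\ge\bar f+\zeta/4$ with probability $0.95$ under the other. In the first case the last maximum is at most $0$, because $f$ is increasing. In the second it is at least $\delta\zeta/8$: take $q=1/2-\zeta/8$ and use that $f$ is $1$-Lipschitz.

Set $\delta=24\gamma\varepsilon/(p\zeta)\le C\varepsilon\log n$, which is at most $\pi_0/n$ in the stated range of $\varepsilon$. The values of $\theta_U$ in the two cases are then $3\varepsilon$ apart. A successful estimator therefore forces the two laws of the data to be at least $0.7$ apart in total variation.

Only the answers of model $j^*$ on middle items depend on $(u_j)$. For such an item $i$, let $P_\pm$ be the laws of these answers given $w_{j^*}=\pm\delta$. In cell $j$ their density with respect to $(P_++P_-)/2$ is $1+u_jg_i$, where $g_i=(P_+-P_-)/(P_++P_-)$. Its variance satisfies
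\[
\omega_i\le\sum\bigl(\sqrt{P_+}-\sqrt{P_-}\bigr)^2\le\KL(P_+\|P_-)\le C\delta^2M_{ij^*}.
\]
Define $\omega_i$ in this way for every item. If $B\le cn^2/\delta^2$, then $\sum_i\omega_i\le n$ with probability $0.9$.

The allocation is fixed in advance, so each item falls in a given cell independently with probability at most $1/n$. When $\sum_i\omega_i\le n$, the bound of Lemma~\ref{lem:tv} for one cell therefore has expectation at most $\sum_{r>k}1/r!\le2^{1-k}$. Summing over cells, the total variation is at most $0.1+n2^{(1-k)/2}\le0.2$, a contradiction. Hence $B\ge cn^2/\delta^2\ge cJ^2/(\varepsilon^2\log^2 2J)$.
\end{proof}

\paragraph{Implication.} The sharp set can depend on how one model's propensities vary across subpopulations marked out by the other models. Learning this takes about $J/\varepsilon^2$ calls to that model. A preassigned design must be ready to pay that price for every model.

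\section{Design C: sequential panels}\label{sec:C}

We now treat \eqref{eq:F} as an abstract problem. Let $d\ge2$, and let $\bar g$ be known with $\|\bar g\|_\infty\le3$. Items $\xi_i$ are drawn independently from an unknown law $G$ on $[-1,1]^d$. A \emph{query} $(i,j)$ returns a fresh $\pm1$ variable with mean $\xi_{ij}$. One call, followed by randomized rounding, implements one query.

\begin{theorem}[Optimization from noisy coordinates]\label{thm:core}
For $\rho\in(0,1/2)$, there is a randomized sequential procedure that makes at most $Cd\rho^{-2}\log^C(2d/\rho)$ queries and returns $\widehat\lambda\in\Delta$ such that, for every $G$,
\[
\Prob\bigl\{F(\widehat\lambda)\le\min\nolimits_\Delta F+\rho\bigr\}\ge1/2 .
\]
\end{theorem}

This implies $B^{\rm seq}=\Ot(J/\varepsilon^2)$. Run the procedure $O(\log(1/\alpha))$ times, evaluate the outputs on new items by Lemma~\ref{lem:mlmc}, and keep the smallest value. The result is within $2\rho$ of $\min F$ with probability $1-\alpha$. Now use Proposition~\ref{prop:dual}, with $\alpha$ a small multiple of $1/\log(1/\rho)$.

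The idea of the proof is as follows. Put a prior on $G$ and follow the posterior mean $z$ of the minimizer. Finding the sign of a margin $z\cdot\xi$ of size $\delta$ takes $\delta^{-2}$ queries, so we can afford only about $d\delta^2/\rho^2$ items of that kind. The danger is that $z$ overfits these few items. We show that if $z$ often moves a long way on items just examined, then it must also move on a sizable part of the population. It would then move on a pool of items kept from an earlier stage. On that pool the margins are close to martingales with little room left to move.

\subsection{A Bayesian procedure}

Fix a finitely supported prior on $G$, and a minimizer $\lambda^*=\lambda^*(G)$ of $F$ for each $G$. Probabilities now include the draw of $G$. Let $\calF$ be the current history and $z=\E[\lambda^*\mid\calF]\in\Delta$. Write $x_i^*=\lambda^*\cdot\xi_i$.

\paragraph{Parameters.} Let $\delta_0$ be the largest power of two not exceeding $\max\{d^{-1/2},\rho/50\}$, and let $\delta_\ell=2^{-\ell}\delta_0$. Let $L\ge1$ be least with $\delta_L\le\rho/50$. Then
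\[
\delta_L>\rho/200,\qquad \delta_0^{-2}\le4d,\qquad\text{and}\qquad d\delta_0^2\le1\ \text{ if }L\ge2 .
\]
Let $\tau$ be the largest power of two not exceeding $\delta_L/(K\log^3(2d/\rho))$, where $K\ge100$ is a large absolute constant.

Put $Q=\lceil d/\tau^2\rceil$, and round $z\in\Delta$ up to $[z]_j=(\lfloor Qz_j\rfloor+1)/Q$. Then $\|[z]-z\|_1\le\tau^2$. The set $\calN$ of rounded points has $\log|\calN|\le H:=d\log(Q+1)$.

Let $T$ be the least power of two with $T\ge\tau^{-2}\log(Q+1)$. Put $n_\ell=4^{-\ell}T$ and $M_\ell=1024\,\delta_\ell^{-2}\log(1/\tau)$. When $L\ge2$,
\begin{equation}\label{eq:H}
H\le\tau^2n_\ell/\delta_\ell^2\qquad\text{for all }\ell .
\end{equation}

\paragraph{Tables.} A \emph{level-$\ell$ table} for item $i$ holds, for each $j$, its own infinite sequence of answers to the query $(i,j)$. Let $\mu_j$ be the largest value of $[z]_j$ seen so far. Once a table is \emph{opened}, the first $\lceil M_\ell\mu_j\rceil$ answers of its $j$th sequence are to be kept revealed.

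\paragraph{Settling.} To \emph{settle} is to repeat the following two operations until neither applies.
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt]
\item Extend any open table that is too short.
\item If an item $i$ drawn so far has $|\E[(\lambda^*-z)\cdot\xi_i\mid\calF]|>\tau$, sweep it.
\end{enumerate}
In a settled state, every item drawn so far satisfies
\begin{equation}\label{eq:settled}
\bigl|\E[x_i^*\mid\calF]-\E[z\cdot\xi_i\mid\calF]\bigr|\le\tau .
\end{equation}

\paragraph{Stages.} There are stages $k=1,\dots,L$. Each has settled states at times $0,\dots,T$, with histories $\calF_t$ and posterior means $z_t$. We suppress $k$ from the notation. Step $t\in\{0,\dots,T-1\}$ leads from time $t$ to time $t+1$ as follows.
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt]
\item Draw a new item $\xi_t$ and an independent depth $D_t\in\{0,\dots,k\}$ with $\Prob(D_t\ge\ell)=4^{-\ell}$. Sweep the item once, and call the result $Y_t$.
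\item For $\ell=0,\dots,\min\{D_t,k-1\}$ in turn, run \emph{test} $\ell$. It estimates $x_t=z_t\cdot\xi_t$ by averaging $\lceil2\delta_\ell^{-2}\log(2/\tau)\rceil$ fresh queries, with coordinates drawn independently from $z_t$. Stop at the first $\ell$ whose estimate exceeds $\delta_\ell$ in absolute value. If there is one, the item is \emph{active at level $\ell$}, and $S_t$ denotes the sign of the estimate.
\item If the item is active at a level $\ell\ge1$, open a level-$\ell$ table for it. In all cases, settle.
\end{enumerate}
\emph{Pool $k$} consists of the items of stage $k$ with $D_t=k$. Its expected size is $n_k$. If $k<L$, then after time $T$ we open a new level-$k$ table for each item in pool $k$ and settle. This gives time $0$ of the next stage. Open tables stay open. The output is $z_t$ at a uniformly random step $t$ of stage $L$.

\subsection{Its cost}

If $z$ and $z'$ are the posterior means at two stopping times, the second later than the first, then $\E\,\KL(z'\|z)$ is the expected fall in the entropy of the probability vector $z$. The entropy lies in $[0,\log d]$. So along any increasing sequence of stopping times,
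\begin{equation}\label{eq:entropy}
\sum\E\,\KL(z'\|z)\le\log d .
\end{equation}
We also use the standard inequalities $\|z'-z\|_1^2\le2\KL(z'\|z)$ and $\sum_j(\sqrt{z'_j}-\sqrt{z_j})^2\le\KL(z'\|z)$.

\begin{lemma}\label{lem:cost}
The expected number of queries is at most $Cd\rho^{-2}\log^C(2d/\rho)$, for every prior.
\end{lemma}
\begin{proof}
Consider a sweep made while settling, with result $Y$ and new posterior mean $z'$. Then
\[
\tau<\bigl|\E[(\lambda^*-z)\cdot Y\mid\calF]\bigr|=\bigl|\E[(z'-z)\cdot Y\mid\calF]\bigr|\le\E\bigl[\|z'-z\|_1\mid\calF\bigr].
\]
So its conditional expected contribution to \eqref{eq:entropy} is at least $\tau^2/2$. The expected number of such sweeps is at most $2\tau^{-2}\log d$. Tables have bounded length, so settling terminates almost surely.

The first sweeps of new items cost $LTd$. In each stage, the tests at level $\ell$ have expected cost at most $Cn_\ell\delta_\ell^{-2}\log(1/\tau)\le CTd\log(1/\tau)$.

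For the tables, condition on all the depths. They are independent of $G$, the items and the answers, so each $z_j$ remains a martingale in $[0,1]$. If it starts at $z_j^0$, the maximal inequality gives $\E\sup z_j\le z_j^0(1+\log(1/z_j^0))$. Hence the final values satisfy $\E\sum_j\mu_j\le2+\log d$. A level-$\ell$ table costs at most $d+M_\ell\sum_j\mu_j$, and is opened only for an item of depth at least $\ell$. The expected cost of the level-$\ell$ tables from one stage is thus at most $CTd\log(1/\tau)\log(2d)$.

Sum over levels and stages, using $L\le C\log(2d/\rho)$ and $T\le C\rho^{-2}\log^C(2d/\rho)$.
\end{proof}

\subsection{Two concentration lemmas}

\begin{lemma}\label{lem:net}
Let $(\calH_t)$ be a filtration and $\mathcal I$ a finite set. For $\lambda\in\mathcal I$ and finitely many $t$, let $f_t(\lambda)\ge0$ be $\calH_{t+1}$-measurable. For any random $\widehat\lambda\in\mathcal I$,
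\[
\E\sum_tf_t(\widehat\lambda)\le\E\sum_tq_t(\widehat\lambda)+\log|\mathcal I|,\qquad q_t(\lambda):=\E[e^{f_t(\lambda)}-1\mid\calH_t].
\]
If the $f_t(\lambda)$ are indicators with conditional means $p_t(\lambda)$, then $q_t\le2p_t$, and also
\[
\tfrac12\,\E\sum_tp_t(\widehat\lambda)\le\E\sum_tf_t(\widehat\lambda)+\log|\mathcal I| .
\]
\end{lemma}
\begin{proof}
For fixed $\lambda$, the variable $\exp\sum_t(f_t-q_t)$ has mean at most one. For indicators, so does $\exp\sum_t(p_t/2-f_t)$. Now use $\E\max_\lambda Z_\lambda\le\log\sum_\lambda\E e^{Z_\lambda}$.
\end{proof}

We apply this lemma with $\calH_t$ generated by $G$ and by everything attached to earlier items, including their unrevealed answers. Then $z_t$ is $\calH_t$-measurable. Given $\calH_t$, the item $\xi_t$ has law $G$, and its depth and tables are fresh.

\begin{lemma}\label{lem:post}
Let $\widehat x$ estimate $x$ with error $\err=\widehat x-x$. For $y>0$ and $\sigma\ge0$, put $f=(|\err|/y-1/16)_+$ if $\sigma\le y$, and $f=1$ otherwise.
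\begin{enumerate}[leftmargin=1.8em,itemsep=1pt,label=\textup{(\roman*)}]
\item If $\sigma$ is fixed and $\Prob(|\err|>w)\le2e^{-w^2/(2\sigma^2)}$ for all $w>0$, then $\E e^f-1\le Ce^{-y^2/(512\sigma^2)}$. This is at most $C\sigma^2/y^2$.
\item If $\widehat x$ and $\sigma$ are $\calF$-measurable, then $\Prob\{|x-\E[x\mid\calF]|>y/4\mid\calF\}\le32\,\E[f\mid\calF]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are trivial when $\sigma>y$, so let $\sigma\le y$. For (i),
\[
\E e^f-1=\int_0^\infty e^u\,\Prob(f>u)\,du\le2e^{-y^2/(512\sigma^2)}\int_0^\infty e^{u-u^2/2}\,du .
\]
For (ii), note that $x-\E[x\mid\calF]=\E[\err\mid\calF]-\err$. The event requires $|\err|>y/8$ or $|\E[\err\mid\calF]|>y/8$. Each has conditional probability at most $16\,\E[f\mid\calF]$, by Markov's and Jensen's inequalities respectively.
\end{proof}

If $v\cdot\xi_i$ is estimated from the first $m_j$ answers in each sequence of a table, Hoeffding's inequality gives the hypothesis of (i) for any $\sigma^2\ge\sum_jv_j^2/m_j$.

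\subsection{Its accuracy}\label{sec:accuracy}

Write $\bar x_i(u)=\E[x_i^*\mid\calF_u]$. For stage $k$, define
\[
\Gap_k=\frac1T\sum_t\E[F(z_t)-F(\lambda^*)],\qquad
\Def_k=\frac1{n_k}\E\sum_{i\in\text{pool }k}\bigl(|x_i^*|-|\bar x_i(T)|\bigr).
\]
Both are nonnegative, the second by Jensen's inequality. The deficit $\Def_k$ measures how much room the posterior margins in pool $k$ have left to move.

\begin{proposition}\label{prop:induction}
$\Gap_k+\Def_k\le5\delta_k$ for $k=1,\dots,L$.
\end{proposition}

\begin{proof}
We use induction on $k$, assuming $\Def_r\le5\delta_r$ for $1\le r<k$.

\medskip\noindent\emph{Step 1: split by level.}
The vector $\bar g$ is known, so $\E[\bar g\cdot z_t]=\E[\bar g\cdot\lambda^*]$. Each new item has law $G$ whatever its depth. Hence
\[
\Gap_k+\Def_k=\frac1T\sum_t\E\bigl[|x_t|-|\bar x_t(T)|\ \big|\ D_t=k\bigr].
\]
Draw the answers to all $k$ tests in advance. Let $\kappa_t$ be the level at which testing would stop if $D_t$ were $k$, with $\kappa_t=k$ if it would never stop. This variable is independent of $D_t$. Test $\ell$ errs by more than $\delta_\ell$ with probability at most $\tau$. On $\{\kappa_t=\ell\}$:
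\begin{itemize}[leftmargin=1.6em,itemsep=1pt]
\item if $\ell<k$, then $S_tx_t=|x_t|$ unless test $\ell$ errs;
\item if $\ell\ge1$, then $|x_t|\le4\delta_\ell$ unless test $\ell-1$ errs.
\end{itemize}
Let $\Gamma_\ell$ be the contribution of $\{\kappa_t=\ell\}$ to the last display, and let $\bar p_\ell=T^{-1}\sum_t\Prob(\kappa_t=\ell)$. Then $\Gamma_k\le4\delta_k\bar p_k+\tau$.

For $\ell<k$, on $\{\kappa_t=\ell\}$ the queries made up to time $T$ are the same for every value $D_t\ge\ell$. So is the posterior, which depends only on the queries and their answers. Writing $I_t$ for the indicator that item $t$ is active at level $\ell$, we obtain
\[
\Gamma_\ell=\frac1{n_\ell}\sum_t\E\bigl[I_t\,(|x_t|-|\bar x_t(T)|)\bigr].
\]

\medskip\noindent\emph{Step 2: level $0$.}
We have $\E[I_t|\bar x_t(T)|]\ge\E[I_tS_tx_t^*]$. The sweep $Y_t$ is independent of the tests given the item. Therefore
\begin{align*}
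\E\bigl[I_t(|x_t|-|\bar x_t(T)|)\bigr]&\le2\tau+\E[I_tS_t\,(z_t-\lambda^*)\cdot Y_t]\\
&=2\tau+\E[I_tS_t\,(z_t-z_{t+1})\cdot Y_t]\le2\tau+\E\|z_{t+1}-z_t\|_1 .
\end{align*}
By \eqref{eq:entropy}, $\Gamma_0\le2\tau+\sqrt{2(\log d)/T}\le4\tau$.

\medskip\noindent\emph{Step 3: a chain of truncations.}
Fix $1\le\ell<k$, so that $L\ge2$ and \eqref{eq:H} holds. For an item active at level $\ell$, define the martingale
\[
m_t(u)=S_t\,\E[x_t-x_t^*\mid\calF_u],\qquad u>t .
\]
Put $\widetilde x=S_t\E[x_t\mid\calF_T]$. Since $|\bar x_t(T)|\ge(\widetilde x-m_t(T))_+$,
\[
\widetilde x-|\bar x_t(T)|\le\min\{m_t(T),\widetilde x\}\le\min\{m_t(T),4\delta_\ell\}+(\widetilde x-4\delta_\ell)_+ .
\]
The two properties of the tests in Step 1 and Jensen's inequality now give
\[
\Gamma_\ell\le3\tau+\frac1{n_\ell}\sum_t\E\bigl[I_t\min\{m_t(T),4\delta_\ell\}\bigr].
\]

For $r=\ell,\dots,k-1$, define the window length
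\[
W_r=T\tau\delta_r/\delta_\ell^2 .
\]
It is a power of two between $1$ and $T$. Let $t_r$ be the least multiple of $W_r$ exceeding $t$. Then $T\ge t_\ell\ge t_{\ell+1}\ge\dots\ge t_{k-1}>t$.

We alternate two inequalities. By concavity, $\E[I_t\min\{m_t(u),w\}]$ is nonincreasing in $u>t$ for each $w$, so we may move to an earlier time. We may also halve the truncation level, because
\[
\min\{m,4\delta_r\}\le\min\{m,4\delta_{r+1}\}+2\delta_r\1\{m>2\delta_r\}.
\]
Move from $T$ to $t_\ell$, halve, move to $t_{\ell+1}$, halve, and so on. The result is
\begin{equation}\label{eq:chain}
\Gamma_\ell\le3\tau+4\delta_k\bar p_\ell+\sum_{r=\ell}^{k-1}2\delta_rP_{\ell,r},\qquad
P_{\ell,r}:=\frac1{n_\ell}\sum_t\Prob\{I_t=1,\ m_t(t_r)>2\delta_r\}.
\end{equation}
Steps 4--6 prove that
\begin{equation}\label{eq:claim}
P_{\ell,r}\le C\tau\log(2d)/\delta_r .
\end{equation}
Given this, and since $\sum_\ell\bar p_\ell=1$,
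\[
\Gap_k+\Def_k\le4\delta_k+CL^2\tau\log(2d)\le4\delta_k+\delta_L\le5\delta_k
\]
for a large enough absolute constant $K$.

\medskip\noindent\emph{Step 4: from posterior movement to actual movement.}
Write $\delta=\delta_\ell$, $y=\delta_r$, $W=W_r$ and $t'=t_r$. Note that $100\tau\le y\le\delta$. By \eqref{eq:H} and the choice of $W$,
\begin{equation}\label{eq:rates}
\frac{TH}{Wn_\ell}\le\frac\tau y,\qquad \frac H{n_r}\le\frac\tau y,\qquad \frac{\delta^2W}{y^2T}=\frac\tau y .
\end{equation}
Put $v_t=z_t-[z_{t'}]$. If $m_t(t')>2y$, then \eqref{eq:settled} gives $|\E[v_t\cdot\xi_t\mid\calF_{t'}]|>2y-2\tau\ge7y/4$. So one of the following holds:
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt,label=(\alph*)]
\item $|x_t|>4\delta$;
\item $|v_t\cdot\xi_t-\E[v_t\cdot\xi_t\mid\calF_{t'}]|>y/4$;
\item $\xi_t\in\calE(z_t,[z_{t'}])$, where $\calE(z,\lambda)=\{\xi:\ |z\cdot\xi|\le4\delta,\ |(z-\lambda)\cdot\xi|>3y/2\}$.
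\end{enumerate}
Case (a) requires a test error, and contributes at most $\tau$ to $P_{\ell,r}$.

For (b) and $\lambda\in\calN$, estimate $(z_t-\lambda)\cdot\xi_t$ from the first $\lceil M_\ell\max\{z_{tj},\lambda_j\}\rceil$ answers in each sequence of the item's level-$\ell$ table. This is defined whether or not the table is opened. A valid variance proxy is
\[
\sigma_t^2(\lambda)=\frac4{M_\ell}\sum_j\bigl(\sqrt{z_{tj}}-\sqrt{\lambda_j}\bigr)^2 .
\]
Let $f_t(\lambda)$ be the corresponding variable of Lemma~\ref{lem:post}. If $I_t=1$, the estimate at $\lambda=[z_{t'}]$ is known at time $t'$. So (b) contributes at most $(32/n_\ell)\sum_t\E[\1\{D_t\ge\ell\}f_t([z_{t'}])]$.

The time $t'$ is constant on each of the $T/W$ windows. Apply Lemmas~\ref{lem:net} and~\ref{lem:post}(i) on each window, with $\widehat\lambda=[z_{t'}]$. The contribution of (b) is then at most
\[
\frac C{Ty^2}\sum_t\E\,\sigma_t^2([z_{t'}])+\frac{CTH}{Wn_\ell}.
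\]
Now $\sigma_t^2([z_{t'}])\le\delta^2(\KL(z_{t'}\|z_t)+\tau^2)$. Also $\sum_t\E\,\KL(z_{t'}\|z_t)\le W\log d$, because the fall in entropy at each step is counted at most $W$ times. By \eqref{eq:rates}, case (b) contributes at most $C\tau\log(2d)/y$.

\medskip\noindent\emph{Step 5: from the examined items to the population.}
Apply Lemma~\ref{lem:net} on each window to the indicators $\1\{D_t\ge\ell,\ \xi_t\in\calE(z_t,\lambda)\}$. Their conditional means are $4^{-\ell}G(\calE(z_t,\lambda))$. By \eqref{eq:rates}, case (c) contributes at most
\begin{equation}\label{eq:pop}
\frac\tau y+\frac2T\sum_t\E\,G\bigl(\calE(z_t,[z_{t'}])\bigr).
\end{equation}

\medskip\noindent\emph{Step 6: from the population to pool $r$.}
Fix $t$. The set in \eqref{eq:pop} is contained in
\[
\calE'=\bigl\{\xi:\ |[z_t]\cdot\xi|\le4\delta+\tau,\ \ |([z_t]-[z_{t'}])\cdot\xi|\ge1.4y\bigr\},
\]
which is determined by a point of $\calN\times\calN$. The second part of Lemma~\ref{lem:net}, applied to the steps of stage $r$, gives
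\[
\tfrac12n_r\,\E\,G(\calE')\le\E\,\#\{i\in\text{pool }r:\ \xi_i\in\calE'\}+2H .
\]

For $u\in\{t,t'\}$, call an item $i$ of pool $r$ \emph{misjudged at $u$} if $[z_u]\cdot\xi_i$ differs from its $\calF_u$-conditional mean by more than $y/4$. For $\lambda\in\calN$, the first $\lceil M_r\lambda_j\rceil$ answers in each sequence of its pool table estimate $\lambda\cdot\xi_i$ with variance proxy $\sigma^2=2/M_r$. For this proxy, $e^{-y^2/(512\sigma^2)}=\tau$. The estimate at $\lambda=[z_u]$ is known at time $u$. By Lemmas~\ref{lem:net} and~\ref{lem:post}, the expected number of items misjudged at $u$ is at most $C(n_r\tau+H)$.

If $i$ is not misjudged at $u$, then $|\bar x_i(u)-[z_u]\cdot\xi_i|\le y/4+2\tau$ by \eqref{eq:settled}. So an item in $\calE'$ that is misjudged at neither time satisfies
\begin{equation}\label{eq:move}
|\bar x_i(t)|\le5\delta,\qquad |\bar x_i(t')-\bar x_i(t)|\ge y/2 .
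\end{equation}
Let $\varphi(x)=\sqrt{x^2+\delta^2}$. It is convex, and $\varphi''\ge c/\delta$ on $[-6\delta,6\delta]$. The quantity
\[
\varphi(\bar x_i(t'))-\varphi(\bar x_i(t))-\varphi'(\bar x_i(t))\bigl(\bar x_i(t')-\bar x_i(t)\bigr)
\]
is therefore always nonnegative, and is at least $cy^2/\delta$ under \eqref{eq:move}. Its last term has conditional mean zero given $\calF_t$, and the pool is known at time $t$. With
\[
\Phi(u)=\frac1{n_r}\E\sum_{i\in\text{pool }r}\varphi(\bar x_i(u)),
\]
we conclude that
\[
\E\,G(\calE')\le C\Bigl(\tau+\frac H{n_r}\Bigr)+\frac{C\delta}{y^2}\bigl(\Phi(t')-\Phi(t)\bigr).
\]

The function $\Phi$ is nondecreasing, and $|x|\le\varphi(x)\le|x|+\delta$. By Jensen's inequality, $\Phi(T)$ is at most the corresponding average of $\varphi(x_i^*)$, and $\Phi(0)$ is at least its value at the end of stage $r$. The induction hypothesis thus gives
\[
\Phi(T)-\Phi(0)\le\delta+\Def_r\le6\delta .
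\]
Hence $\sum_t(\Phi(t')-\Phi(t))\le6W\delta$. By \eqref{eq:rates}, the expression \eqref{eq:pop} is at most $C\tau/y$. This proves \eqref{eq:claim}, and with it the proposition.
\end{proof}

\subsection{Removing the prior}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Proposition~\ref{prop:induction} gives $\Gap_L\le\rho/10$. So the output is within $0.4\rho$ of optimal with probability at least $3/4$. Round it to a fixed finite $(\rho/10)$-net of $\Delta$ in $\ell_1$, which changes $F$ by at most $0.4\rho$. Stop the procedure, with an arbitrary output from the net, if it exceeds four times the bound of Lemma~\ref{lem:cost}. Call this budget $B$; it does not depend on the prior. The modified procedure succeeds with probability at least $1/2$.

Number the items in order of first use. There are then only finitely many deterministic procedures with at most $B$ queries and an output in the net. We have shown that, for every finitely supported prior, one of them has average success probability at least $1/2$.

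Associate with each $G$ the vector of success probabilities of these procedures. The closed convex hull of these vectors is compact, and each of its points has a coordinate at least $1/2$. By the minimax theorem, some mixture of the procedures succeeds with probability at least $1/2$ for every $G$.
\end{proof}

\subsection{The matching lower bound}\label{sec:seqlower}

\begin{proof}[Proof of the lower bound on $B^{\rm seq}$]
In Lemma~\ref{lem:family}, take $w_j=0$ and $A_j=2p$ for all $j$. Under this population, a design with budget $B$ calls some model $j$ at most $B/J$ times in expectation. Lower $A_j$ by $3\gamma\varepsilon$, which lowers $\theta_U$ by $3\varepsilon$. Only calls to model $j$ on top items are affected, and each contributes at most $C\varepsilon^2$ to the Kullback--Leibler divergence. By the chain rule, the total divergence is at most $C\varepsilon^2B/J$. Success under both populations requires total variation at least $0.8$, so $B\ge cJ/\varepsilon^2$ by Pinsker's inequality.
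\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Implication.} The same perturbation moves the mean-only bound $\min_j\E\pi_j/a$ by a constant times $\varepsilon$. That bound therefore also costs order $J/\varepsilon^2$ calls. Up to logarithms, a sequential design obtains all the additional information in the joint law of the propensities at no additional cost.

\section{Extension: agreement events and latent regressors}\label{sec:regression}

Theorem~\ref{thm:core} uses nothing specific to sensitivity and specificity. Let each item also carry observed outcomes and covariates. Consider $K$ restrictions
\begin{equation}\label{eq:general}
\E[\eta\,g_k^1+(1-\eta)\,g_k^0]\ge0,\qquad k=1,\dots,K,
\end{equation}
where $g_k^1$ and $g_k^0$ are item-level means of scores in $[-1,1]$, each computable from the observed variables and at most $q\ge1$ calls.

This covers calibrated agreement events. Let $\pi_A$ be the probability that an item's answers to a random prompt fall in an event $A$, for instance that a trusted subset of models all say yes. The restriction $\Prob(X^*=1\mid A)\ge r$ is \eqref{eq:general} with $g^1=(1-r)\pi_A$ and $g^0=-r\pi_A$.

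\begin{corollary}\label{cor:general}
Let $h\in[-1,1]$ be observed with each item. Each of the following can be done sequentially with $\Ot(qK/\rho^2)$ calls and error probability at most $0.1$.
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt,label=\textup{(\roman*)}]
\item Report an interval that contains the sharp set for $\E[X^*h]$ under \eqref{eq:general}. If some $\eta$ satisfies \eqref{eq:general} with slack $s$, its endpoints are within $5\rho/s$ of the sharp ones.
\item Accept if \eqref{eq:general} is feasible, and reject if every $\eta$ violates some restriction by more than $2\rho$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), add the coordinate $(g^1,g^0)=(h-v,-v)$ and bisect over $v\in[-1,2]$. The proofs of Lemma~\ref{lem:stable} and Proposition~\ref{prop:dual} are unchanged, and one query costs at most $2q$ calls. Use $-h$ for the other endpoint. For (ii), estimate $\max_\eta\min_k\E[\eta g_k^1+(1-\eta)g_k^0]$ to within $\rho$, and reject if the estimate is below $-\rho$. In both parts, Theorem~\ref{thm:core} and Lemma~\ref{lem:mlmc} supply the estimates.
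\end{proof}

Part (i) covers the latent cross-moments through which \citet{CRT2026} bound regression coefficients. Part (ii) tests a coefficient vector directly. At a fixed coefficient vector, each normal equation of the regression on $(1,Z,X^*)$ is linear in $\eta$. With bounded variables, it adds two restrictions of the form \eqref{eq:general} after rescaling.

\section{Practical recommendations}

\paragraph{Randomize prompts, and ask more than one.} The complete-panel set can be far narrower than the one-prompt set under the same calibration.

\paragraph{Do not fill the matrix when high accuracy is needed.} With few models, use the design of Lemma~\ref{lem:mlmc}. Each time the number of prompts is multiplied by four, divide the number of items by four.

\paragraph{With many models, let the answers direct the calls.} The saving in Design C comes from concentrating repeated calls on items with small margins and on models that carry dual weight. No fixed allocation achieves it in the worst case.

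\paragraph{Account for calibration separately.} Our bounds take $(a_j,b_j)$ as given. If these are simultaneous lower confidence bounds from an independent validation sample, add their error probability to that of the interval.

\section{Conclusion}

Calibration determines which values of the prevalence are compatible with an LLM panel. The allocation of calls determines how expensive it is to find them. Rectangular, preassigned and sequential panels cost $J/\varepsilon^4$, $J^2/\varepsilon^2$ and $J/\varepsilon^2$ calls up to logarithms, and the last rate is already required by the simplest bounds. Two questions remain open: the exact logarithmic factors, and whether the sequential rate can be attained in polynomial time.

\end{document}
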